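# The Price of Individual Rationality in Multi-Armed Bandits with Side-Observations and Stochastic Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic multi-armed bandit in which playing an action also reveals the rewards of its neighbors in a graph, and the actions available in each round form a randomly drawn activation set. A policy can then make one activation set play poor but informative actions so that another learns faster. We ask what it costs to guarantee every activation set the worst-case regret it could achieve by learning alone. We answer this for every graph, availability distribution and horizon, up to polylogarithmic factors in both the guarantee and the regret. If the unconstrained minimax regret is $R^*$, the guarantee multiplies it by at most $\min\{(1+R^*)^{1/4},T^{1/5},\alpha^{1/4},d^{1/3}\}$. Here $T$ is the horizon, $\alpha$ is the independence number, and $d$ is the largest number of rewards revealed by one action. None of the four exponents can be improved. On some networks, every near-optimal policy imposes nearly linear regret on an activation set that would have square-root regret alone. The proofs rest on a convex program that determines the minimax value of every monotone norm of the per-set regrets.

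## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among actions with unknown mean rewards and pays for information with regret. When the actions are linked in a network, one play can reveal several rewards. A promotion offered to a well-connected user, for example, may also reveal how that user's friends would respond. Such an action can be worth playing even after it is known to be poor.

Soni, Ju, Eryilmaz and Shroff [1] combine these side-observations with stochastic availability. In each round the learner must choose from a random *activation set*, such as the cohort of users who are online. Observations cross the boundaries between sets, so an action played in one set can teach the learner about actions that matter only in another. Their UCB-LP-A policy exploits this in its *forced-sync phase*, where a set may keep playing actions it has already eliminated until the other sets have enough samples.

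The set that pays for an observation is then not always the set that benefits. This matters when activation sets are served by different teams or correspond to different regions or time slots. An operator who would have a better guarantee by learning alone has little reason to join. Call a policy *individually rational* if no set is in this position. We ask: **is it necessary to sacrifice some activation sets, and how much total regret does it cost to refuse?**

Our contributions, all up to polylogarithmic factors, are the following.

- We show that individual rationality multiplies the minimax regret $R^*$ by at most $\min\{(1+R^*)^{1/4},T^{1/5},\alpha^{1/4},d^{1/3}\}$ (Theorem 1). In particular it is free when there are no side-observations.
- We determine the best total regret among individually rational policies for every graph, availability distribution and horizon. The formula does not involve the reward gaps (Theorem 2).
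- We give a sampling policy that is minimax optimal for any prescribed monotone norm of the per-set regrets (Theorem 3).
- We show that all four exponents are attained on undirected graphs with two activation sets (Theorem 4). In one example the minimax regret is at most $T^{4/5}$, while every individually rational policy has linear regret.

## II. Related Works

**Side-Observation:** Graph feedback was introduced in [2] and studied for stochastic rewards in [3] and [4]. With self-loops, regret $\tilde O(\sqrt{\alpha T})$ is achievable [5]. Kocák and Carpentier [6] characterize the minimax regret for every graph and horizon when all actions are always available, even for adversarial losses. Their distinction between observations made by near-optimal actions and observations bought at unit cost reappears in our Theorem 2. With a single activation set, that theorem is a stochastic counterpart of their result.

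**Stochastic Availability:** Varying action sets are the subject of sleeping bandits [7]. For i.i.d. action sets, [8] obtains regret $\tilde O(\sqrt{KT})$ through cross-learning, and [9] obtains $\tilde O(\sqrt{\alpha T})$ for cross-learning with graph feedback. These bounds do not adapt to the availability distribution or protect individual sets. The bound in [1] is a gap-dependent upper bound on total regret, with no matching lower bound.

**Sharing the Cost of Exploration:** Raghavan et al. [10] show that one population can increase the regret of another on a given instance. Baek and Farias [11] introduce grouped bandits, and we take the stand-alone benchmark from them. Their analysis is asymptotic and instance-dependent. In their $K$-armed model, which has no side-observations, regret-optimal policies leave the worst-placed group with no gain from cooperation. Blanchard and Goyal [12] attain the minimax value of the expected largest group regret up to logarithms, also without side-observations and with all groups acting in every round. Like their policy, ours repeatedly solves an allocation problem with estimated gaps. We know of no earlier bound on the minimax price of individual rationality under graph feedback.

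**Techniques:** Our max-min programs resemble the decision-estimation coefficient [13], whose general upper bounds carry an estimation term that is polynomial in $K$ here. Our lower bound uses a product prior, as in Assouad's method, and borrows from decision-tree analysis [14] the idea of bounding the probability that each coordinate is read.

## III. Problem Formulation

### A. Side-information model

There are $K\ge2$ actions. An *instance* gives each action $j$ a reward distribution on $[0,1]$ with mean $\mu_j$. Rewards are independent across actions and rounds. Playing $j$ reveals the current rewards of all actions in a set $\mathcal C_j\ni j$, and $\mathcal P_i=\{j:i\in\mathcal C_j\}$ is the set of actions that reveal $i$. This is the social-network case of [1], with one base-arm per action and with directed edges allowed. Let $d=\max_j|\mathcal C_j|$, and let $\alpha$ be the independence number of the graph, ignoring directions and self-loops.

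In each of $T$ rounds, independently, the nonempty activation set $\mathcal K_a$ is drawn with probability $p_a>0$, for $a=1,\dots,A$. The learner sees the set and plays one of its actions. We allow $\sum_ap_a<1$, in which case the remaining rounds are idle. As in [1], the graph, the sets, their probabilities and $T$ are known. Policies may be randomized. Write $n_a=p_aT$.

### B. Objective

The gap of $j\in\mathcal K_a$ is $\Delta_{j,a}=\max_{k\in\mathcal K_a}\mu_k-\mu_j$. The regret $R_a$ of set $a$ is the expected sum of the gaps of the actions played while $\mathcal K_a$ is active.

Call a set *proper* if it has at least two actions, and assume there is one. The other sets supply observations but have no regret. Vectors such as $\mathbf R=(R_a)$ and $\mathbf n=(n_a)$ are indexed by the proper sets. The minimax regret is
$$R^*=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \sum_aR_a .$$

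The *stand-alone problem* of set $a$ is obtained by making all other rounds idle. Let $R_a^{\rm solo}$ be its minimax regret. A policy is **$\kappa$-rational** if $R_a\le\kappa R_a^{\rm solo}$ for every proper $a$ and every instance. Let $R^*_\kappa$ be the minimax regret over $\kappa$-rational policies. The *price of individual rationality* is $R^*_\kappa/R^*$.

Throughout, $\Lambda=\ln(3KT^2)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\Lambda$. They hide no dependence on $A$ or on the probabilities $p_a$.

## IV. Minimization Problems

A *plan* is an array $z=(z_{j,a})_{a\in[A],\,j\in\mathcal K_a}\ge0$ with $|z_a|:=\sum_jz_{j,a}\le n_a$ for all $a$. It is *full* if all these inequalities are equalities. Write $|z|=\sum_a|z_a|$. For any nonnegative array, define the observation count and the width of action $i$ by
$$N_i(z)=\sum_a\sum_{j\in\mathcal K_a\cap\mathcal P_i}z_{j,a},\qquad \omega_i(z)=\frac1{\sqrt{1+N_i(z)}} .$$

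### A. A program with gaps

For a proper set $a$, the *margin* of $j\in\mathcal K_a$ is $\delta_{j,a}=|\mu_j-\max_{k\in\mathcal K_a\setminus\{j\}}\mu_k|$. For a suboptimal action this is its gap. For a best action it is the gap of the runner-up. The *load* of set $a$ is
$$L_a(\mu,z)=\underbrace{\sum_{j\in\mathcal K_a}\Delta_{j,a}z_{j,a}}_{\text{payment}}+\underbrace{n_a\max_{j\in\mathcal K_a}\big(\omega_j(z)-\delta_{j,a}\big)_+}_{\text{risk}}. \tag{1}$$
The payment is the cost of following the plan. The risk measures how uncertain the best action remains afterwards.

Fix a monotone norm, meaning that $0\le\mathbf r\le\mathbf r'$ implies $\|\mathbf r\|\le\|\mathbf r'\|$. Define
$$V=\max_{\mu\in[0,1]^K}\ \min_{\text{plans }z}\ \|\mathbf L(\mu,z)\|. \tag{2}$$
The inner problem is convex. Let $V_a$ be the value for the stand-alone problem of set $a$, that is, $\max_\mu\min_zL_a(\mu,z)$ over plans supported on $a$. Taking all means equal gives
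$$V\ge\frac{\|\mathbf n\|}{\sqrt{1+T}},\qquad V_a\ge\frac{n_a}{\sqrt{1+n_a}}. \tag{3}$$

### B. A program without gaps

For a full plan $x$, put $v_{j,a}=\min\{x_{j,a},\,n_a-x_{j,a}\}$ and $v_j=\sum_av_{j,a}$. We think of $x$ as dividing the rounds among plausible best actions, so $v_j$ counts the rounds in which the choice of $j$ is in doubt. The learner may buy extra plays $y$ at unit cost, for a total cost of
$$F(x,y)=|y|+\sum_jv_j\,\omega_j(x+y).$$
For positive budgets $\mathbf b$, let $\mathcal Y_{\mathbf b}$ be the set of plans with $|y_a|\le b_a$ for every proper $a$. Define
$$W(\mathbf b)=\max_{x\text{ full}}\ \min_{y\in\mathcal Y_{\mathbf b}}F(x,y). \tag{4}$$
The function $F$ is convex in $y$. For $0<\theta\le1$ we have $\omega_j(x+\theta y)\le\theta^{-1/2}\omega_j(x+y)$, and hence
$$F(x,\theta y)\le\theta^{-1/2}F(x,y),\qquad W(\theta\mathbf b)\le\theta^{-1/2}W(\mathbf b). \tag{5}$$

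## V. CP-A Policy

The policy, named for a convex program with activation sets, runs in phases of doubling length. In each phase it solves the inner problem of (2) at a shrunken copy of the empirical means. Shrinking makes the program treat more comparisons as unresolved. This compensates both for estimation error and for the phase being shorter than the horizon.

**Algorithm 1 (CP-A).** *Input:* the graph, the sets $\mathcal K_a$, the probabilities $p_a$, the horizon $T$, and a monotone norm.

For $m=0,1,\dots,\lfloor\log_2T\rfloor$:

1. Set $\theta_m=2^m/T$ and $s_m=\frac1{40}\sqrt{\theta_m/\Lambda}$.
2. Let $\hat\mu^m$ be the empirical means of all observations so far, with value $0$ for unobserved actions.
3. Compute a plan $z^m$ minimizing $\|\mathbf L(s_m\hat\mu^m,z)\|$.
4. In rounds $2^m,\dots,\min\{2^{m+1}-1,T\}$, when $\mathcal K_a$ is active, play $j$ with probability $z^m_{j,a}/n_a$. With the remaining probability, play a maximizer of $\hat\mu^m$ in $\mathcal K_a$.

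## VI. Theoretical Results

Below, $C_1=2580$, the quantity $\Gamma\ge1$ is an absolute constant times $\Lambda^{5/2}$, and $\kappa_0=2C_1\Gamma\sqrt\Lambda=O(\Lambda^3)$.

**Theorem 1.** *For every graph, activation sets, probabilities and horizon, and every $\kappa\ge\kappa_0$,*
$$\frac{R^*_\kappa}{R^*}=\tilde O\Big(\min\big\{(1+R^*)^{1/4},\ T^{1/5},\ \alpha^{1/4},\ d^{1/3}\big\}\Big).$$
*If $R^*\ge\alpha^2$, the ratio is $\tilde O(1)$.*

*Proof (Sketch).* A proper set would suffer regret of order at least $\sqrt{n_a}$ alone, so it can afford to buy that many plays. Scaling the optimal purchases by about $(R^*)^{-1/2}$ meets all these budgets and inflates the widths by about $(R^*)^{1/4}$. The other bounds compare this with buying nothing. Appendix A derives the theorem from Theorems 2 and 3. ∎

**Theorem 2.** *Let $\mathbf b>0$.*

*(i) CP-A with the norm $\|\mathbf r\|=\max\{\sum_a|r_a|/W(\mathbf b),\ \max_a|r_a|/(V_a+b_a)\}$ satisfies, on every instance,*
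$$R_a\le C_1\sqrt\Lambda\,(V_a+b_a)\ \text{ for all }a,\qquad \sum_aR_a\le C_1\sqrt\Lambda\,W(\mathbf b).$$

*(ii) A policy with $\mathbf R\le\mathbf b$ on every instance has worst-case total regret $\Omega(\Lambda^{-11/2}W(\mathbf b))$.*

*Consequently $R^*=\tilde\Theta(W(\mathbf n))$, and $R^*_\kappa=\tilde\Theta(W(\kappa\mathbf R^{\rm solo}))$ for every $\kappa\ge\kappa_0$.*

*Proof (Sketch).* We compare the programs (2) and (4). A fixed-point argument turns purchases into a plan with small loads. Conversely, we choose means that charge each action for the marginal value of its observations. The full proof is in Appendix B. ∎

**Theorem 3.** *For every monotone norm, CP-A satisfies $\|\mathbf R\|\le430\sqrt\Lambda\,V$ on every instance. Every policy has a Bernoulli instance on which $\|\mathbf R\|\ge V/\Gamma$.*

*Proof (Sketch).* For the upper bound, the uncertainty of each set contracts from phase to phase, up to an additive load term. For the lower bound, we perturb all means at once, each by slightly less than the policy can detect. The full proof is in Appendix C. ∎

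With the norm $\max_a|r_a|/b_a$, Theorem 3 describes all achievable per-set guarantees. Up to polylogarithmic factors, $\mathbf b$ is achievable exactly when every $\mu$ admits a plan with $\mathbf L(\mu,z)\le\mathbf b$.

Theorem 1 shows where the conflict between sets comes from. The price is polylogarithmic when there are no side-observations ($d=1$), when degrees are bounded, or when the horizon is long enough that $R^*\ge\alpha^2$. A polynomial price therefore needs a large network with hubs.

## VII. Social Network Example

Fix an integer $r\ge2$ and $s\in\{1,r\}$. The graph is undirected, with self-loops. The set $\mathcal K_2$ is a clique made of $s^2$ *hubs* and one further user $o$. Each hub is also adjacent to $r^4/s$ *followers* of its own, who have no other neighbors. The set $\mathcal K_1$ consists of all $r^4s$ followers. Let $n_1=r^6/s$, $n_2=r^4$, $T=n_1+n_2$ and $p_a=n_a/T$.

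**Theorem 4.** *In this network, $R^*=\tilde O(r^4)$ and $R_2^{\rm solo}=\tilde O(r^2)$. Every policy with $R_2\le b_2$ on all instances has worst-case total regret*
$$\tilde\Omega\big(r^6/\sqrt{r^2+b_2}\big).$$
*In particular, $R^*_\kappa=\tilde\Omega(r^5/\sqrt\kappa)$ for every $\kappa\ge1$.*

*Proof.* Alone, set 2 observes all its actions whatever it plays. The plan that always plays its best action gives $V_2\le\sqrt{n_2}=r^2$, and Theorem 3 bounds $R_2^{\rm solo}$.

Given any full $x$, let $y$ spread $n_2$ plays evenly over the hubs. Every follower then has width at most $s/r^2$, and every member of $\mathcal K_2$ has width at most $1/r^2$. Thus
$$F(x,y)\le r^4+n_1s/r^2+n_2/r^2\le3r^4,$$
and Theorem 2 bounds $R^*$.

Now take $\mathbf b=(n_1,b_2)$, noting that $R_1\le n_1$ always holds. Let $x$ be uniform on $\mathcal K_1$ and play only $o$ in $\mathcal K_2$. Then $v_j=n_1/|\mathcal K_1|$ for every follower. A play in $\mathcal K_1$ reveals one follower, and a play in $\mathcal K_2$ reveals at most $r^4/s$. For any $y\in\mathcal Y_{\mathbf b}$, the average of $N_j(x+y)$ over the followers is therefore at most
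$$\frac{2n_1+b_2r^4/s}{r^4s}=\frac{2r^2+b_2}{s^2}.$$
Jensen's inequality gives $W(\mathbf b)\ge r^6/\sqrt{s^2+2r^2+b_2}$. Since $s\le r$, Theorem 2(ii) yields the stated bound. The last claim follows by taking $b_2=\kappa R_2^{\rm solo}$. ∎

For polylogarithmic $\kappa$, the price in this network is $\tilde\Omega(r)$, while $R^*=\tilde O(r^4)$. When $s=1$ we have $\alpha=r^4+1$. When $s=r$ we have $T\le2r^5$ and $d\le2r^3$. Hence **none of the four exponents in Theorem 1 can be lowered**.

Theorem 4 also shows that any policy with total regret $\tilde O(R^*)$ has $R_2=\tilde\Omega(n_2)$ on some instance. Alone, that set would have regret $\tilde O(\sqrt{n_2})$.

## VIII. Conclusion and Future Work

With side-observations, minimax optimality can require one activation set to bear nearly linear regret for the benefit of another. Protecting every set raises the minimax regret to at most its $5/4$ power, up to logarithms, and this is sharp.

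Our guarantees concern the worst-case regret of each set, with known availability and one base-arm per action. It would be useful to extend them to rewards that depend on several base-arms, as in the routing example of [1]. Each phase of CP-A is a convex program, but the norm in Theorem 2 involves the numbers $V_a$ and $W(\mathbf b)$, which we do not claim to compute efficiently. We also leave open whether $\kappa_0$ can be made a constant.

## Appendix A: Proof of Theorem 1

Take $b_a=n_a/\sqrt{1+n_a}$. By (3) and Theorem 3 for the stand-alone problem, $b_a\le V_a\le\Gamma R_a^{\rm solo}$. The policy of Theorem 2(i) is therefore $\kappa_0$-rational, and its total regret is $\tilde O(W(\mathbf b))$. It remains to compare $W(\mathbf b)$ with $W:=W(\mathbf n)=\tilde\Theta(R^*)$.

Let $x$ attain the maximum in $W(\mathbf b)$, and let $y$ be a plan with $F(x,y)\le W$. In particular $|y|\le W$.

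### A. Scaling the purchases

Put $\theta=(1+W)^{-1/2}$. Since $|y_a|\le\min\{W,n_a\}$, we have $\theta|y_a|\le|y_a|/\sqrt{1+|y_a|}\le b_a$. So $\theta y\in\mathcal Y_{\mathbf b}$, and (5) gives
$$W(\mathbf b)\le(1+W)^{1/4}\,W. \tag{6}$$

### B. Dropping the purchases

We also have $W(\mathbf b)\le F(x,0)\le T$. To refine this, let $J=\{j:N_j(y)>1+N_j(x)\}$. For $j\notin J$ we have $\omega_j(x)\le\sqrt2\,\omega_j(x+y)$. For $j\in J$ we have $N_j(y)^{-1/2}\le\sqrt2\,\omega_j(x+y)$. With $H=\sum_{j\in J}v_j\omega_j(x)$, it follows that
$$W(\mathbf b)\le\sqrt2\,W+H,\qquad \sum_{j\in J}\frac{v_j}{\sqrt{N_j(y)}}\le\sqrt2\,W. \tag{7}$$
Write $v(S)=\sum_{j\in S}v_j$, and note that $N_j(x)\ge v(\mathcal P_j)\ge v_j$.

We bound $H$ in two ways. First, $v_j\omega_j(x)\le v_j/\sqrt{1+v_j}\le v_j^{2/3}$, and $\sum_jN_j(y)\le d|y|\le dW$. Hölder's inequality gives
$$H\le\sum_{j\in J}\Big(\frac{v_j}{\sqrt{N_j(y)}}\Big)^{2/3}N_j(y)^{1/3}\le(2d)^{1/3}\,W. \tag{8}$$
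Second, $N_j(y)\le W$ and (7) give $v(J)\le\sqrt2\,W^{3/2}$. By Lemma 3 in Appendix D,
$$H\le2\sqrt{2\alpha\,v(J)}\le4\sqrt\alpha\,W^{3/4}. \tag{9}$$

### C. Combining the bounds

The ratio $W(\mathbf b)/W$ is at most $(1+W)^{1/4}$ by (6), and it is $O(d^{1/3})$ by (7) and (8). It is $O(T^{1/5})$, by (6) if $W\le T^{4/5}$ and by $W(\mathbf b)\le T$ otherwise. It is $O(\alpha^{1/4})$, by (6) if $W\le\alpha$ and by (7) and (9) otherwise. Finally, if $R^*\ge\alpha^2$ then $W=\tilde\Omega(\alpha^2)$, and (7) and (9) bound the ratio by $\tilde O(1)$. ∎

## Appendix B: Proof of Theorem 2

### A. From purchases to loads

**Lemma 1.** *For every $\mu^0\in[0,1]^K$ there is a plan $z$ with $L_a(\mu^0,z)\le6V_a+b_a$ for all proper $a$, and $\sum_aL_a(\mu^0,z)\le6W(\mathbf b)$.*

*Proof.* In this proof, gaps and margins refer to $\mu=\mu^0/4$. For each proper $a$, fix a plan $z^{(a)}$ supported on $a$ with $L_a(\mu,z^{(a)})\le V_a$.

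Consider triples $(g,y,t)$, where $y\in\mathcal Y_{\mathbf b}$ and, for each proper $a$, $t_a\in[0,1]$ and $g_{\cdot,a}$ is a nonnegative vector on $\mathcal K_a$ with sum at most one. Define a full plan $x(g)$ as follows. For each $j$ in a proper set $a$, split the mass $n_ag_{j,a}$ equally between $j$ and a fixed best action of $\mathcal K_a\setminus\{j\}$. Give the remaining mass of every set to a fixed best action of that set. Put
$$\bar z=x(g)+y+\sum_at_az^{(a)},\qquad\omega_j=\omega_j(\bar z),\qquad h_a=n_a\sum_jg_{j,a}\omega_j .$$

Map $(g,y,t)$ to the set of triples $(g',y',t')$ such that:

- $g'_{\cdot,a}$ maximizes $\sum_jg'_{j,a}(\omega_j-2\delta_{j,a})$;
- $y'$ minimizes $F(x(g),\cdot)$ over $\mathcal Y_{\mathbf b}$;
- $t'_a=\min\{1,\,h_a/(2V_a)\}$.

The domain is compact and convex. The values are nonempty and convex, and the graph is closed by continuity. Kakutani's theorem gives a fixed point, which we use from now on. By the optimality of $g$,
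$$g_{j,a}>0\ \Rightarrow\ \omega_j\ge2\delta_{j,a},\qquad n_a\max_j(\omega_j-2\delta_{j,a})_+\le h_a. \tag{10}$$

We claim that $h_a\le2V_a$. Otherwise $t_a=1$, so $\omega_j\le\omega_j(z^{(a)})$. Every $j$ with $g_{j,a}>0$ would then satisfy $n_a\omega_j\le2n_a(\omega_j-\delta_{j,a})\le2V_a$, a contradiction. It follows that $t_aV_a=h_a/2$.

Let $z=\bar z/3$, which is a plan with $\omega_j(z)\le2\omega_j$. Under $\mu^0=4\mu$, its risk in set $a$ is at most $2h_a$ by (10).

Under $\mu$, the payment of $x(g)$ in set $a$ is $n_a\sum_jg_{j,a}\delta_{j,a}/2\le h_a/4$, and that of $t_az^{(a)}$ is at most $h_a/2$. Under $\mu^0$, the payment of $z$ is therefore at most $h_a+|y_a|/3$. Hence
$$L_a(\mu^0,z)\le3h_a+|y_a|\le6V_a+b_a .$$

Finally, $x(g)$ has $v_{j,a}\ge n_ag_{j,a}/2$, so $\sum_ah_a\le2\sum_jv_j\omega_j(x(g)+y)$. The loads thus sum to at most $6F(x(g),y)$, which is at most $6W(\mathbf b)$ by the optimality of $y$. ∎

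### B. From loads to purchases

**Lemma 2.** *Let $\rho\ge1$. Suppose that every $\mu\in[0,1]^K$ admits a plan $z$ with $\mathbf L(\mu,z)\le\rho\mathbf b$ and $\sum_aL_a(\mu,z)\le B$. Then $W(\mathbf b)\le18\rho\sqrt\Lambda\,B$.*

*Proof.* Fix a full plan $x$ and a minimizer $y$ of $F(x,\cdot)$ over $\mathcal Y_{\mathbf b}$. Put
$$\omega_j=\omega_j(x+y),\qquad\Phi=\sum_jv_j\omega_j,\qquad q_j=\tfrac12v_j\omega_j^3,\qquad u_k=\sum_{j\in\mathcal C_k}q_j .$$
Note that $u_k\le\Phi\le T$. For any array $z$, write $\langle u,z\rangle=\sum_{k,a}u_kz_{k,a}=\sum_jq_jN_j(z)$. Then
$$\sum_jq_j+\langle u,x\rangle+\langle u,y\rangle=\Phi/2. \tag{11}$$
Since $\partial F/\partial y_{k,a}=1-u_k$, the optimality of $y$ gives
$$\langle u-1,y'\rangle\le\langle u-1,y\rangle\quad\text{for all }y'\in\mathcal Y_{\mathbf b}. \tag{12}$$
Taking $y'=0$ shows that $|y|\le\Phi/2$, so $F(x,y)\le3\Phi/2$. It suffices to prove $B\ge\Phi/(12\rho\sqrt\Lambda)$, and we may assume $\Phi>0$ and $B\le\Phi/2$.

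Let $c=1/(12\rho\Lambda)$ and choose the means
$$\mu_k=1-c\ln(1+u_k)\in[0,1].$$
Let $z$ be the plan that the hypothesis provides for these means.

*The widths under $z$ are large.* Let $m_a=\min_{k\in\mathcal K_a}u_k$ and $\beta_{k,a}=(u_k-m_a)/(1+u_k)\in[0,1)$. Then
$$\Delta_{k,a}=-c\ln(1-\beta_{k,a})\ge c\beta_{k,a},\qquad u_k=m_a+2\beta_{k,a}+\beta_{k,a}(u_k-1).$$
The bounds on the payments show that $\sum_{k,a}\beta_{k,a}z_{k,a}\le B/c$, and that the array $y'_{k,a}=(c/\rho)\beta_{k,a}z_{k,a}$ lies in $\mathcal Y_{\mathbf b}$. Also $\sum_am_a|z_a|\le\langle u,x\rangle$, because $x$ is full. With (12), these facts give
$$\langle u,z\rangle\le\langle u,x\rangle+\frac{2B}c+\frac\rho c\langle u,y\rangle .$$
By (11), $\sum_jq_j(1+N_j(z))\le3\rho\Phi/(2c)$. Equivalently, under the probability weights $v_j\omega_j/\Phi$, the mean of $\omega_j^2(1+N_j(z))$ is at most $3\rho/c=36\rho^2\Lambda$. Jensen's inequality yields
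$$\sum_jv_j\omega_j(z)\ge\frac{\Phi}{6\rho\sqrt\Lambda}.$$

*The margins are small.* In a proper set $a$, let $k_a$ minimize $u$, so that it is a best action. For $j\ne k_a$ we have $\delta_{j,a}\le cu_j$ and $v_{j,a}\le x_{j,a}$. For $k_a$ itself we have $\delta_{k_a,a}\le c\min_{j\ne k_a}u_j$ and $v_{k_a,a}\le\sum_{j\ne k_a}x_{j,a}$. Hence
$$\sum_{j,a}v_{j,a}\delta_{j,a}\le2c\langle u,x\rangle\le c\Phi .$$

Since $\sum_jv_{j,a}\le n_a$, and $v_{j,a}=0$ in sets that are not proper, summing the risks gives
$$B\ge\sum_{j,a}v_{j,a}\big(\omega_j(z)-\delta_{j,a}\big)\ge\frac{\Phi}{6\rho\sqrt\Lambda}-c\Phi\ge\frac{\Phi}{12\rho\sqrt\Lambda}.\qquad∎$$

### C. Completing the proof

For the norm in (i), Lemma 1 gives $V\le6$. Part (i) then follows from Theorem 3.

For (ii), let $B$ be the worst-case total regret of the policy, which is positive by Theorem 3 and (3). In the norm $\max\{\sum_a|r_a|/B,\ \max_a|r_a|/b_a\}$, the policy has $\|\mathbf R\|\le1$ on every instance. Theorem 3 gives $V\le\Gamma$. Lemma 2, with $\rho=\Gamma$ and total load $\Gamma B$, gives $W(\mathbf b)\le18\Gamma^2\sqrt\Lambda\,B$.

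The formula for $R^*$ is the case $\mathbf b=\mathbf n$. The lower bound on $R^*_\kappa$ is (ii) with $\mathbf b=\kappa\mathbf R^{\rm solo}$. For the upper bound, apply (i) with $\mathbf b=(\kappa/\kappa_0)\mathbf R^{\rm solo}$. The policy satisfies
$$R_a\le C_1\sqrt\Lambda\,(\Gamma+\kappa/\kappa_0)R_a^{\rm solo}\le\kappa R_a^{\rm solo},$$
and (5) gives $W(\mathbf b)\le\sqrt{\kappa_0}\,W(\kappa\mathbf R^{\rm solo})$. ∎

## Appendix C: Proof of Theorem 3

We generate the successive observations of each action from its own i.i.d. sequence. This does not change the law of the interaction.

### A. Upper bound

*1) The good event.* Let $O_{i,m}$ be the number of observations of $i$ before phase $m$, and put $w_{i,m}=\sqrt{2\Lambda/(\Lambda+O_{i,m})}$. The good event is that, for all $i$ and all phases concerned,
$$|\hat\mu_i^m-\mu_i|\le w_{i,m},\qquad 16\,w_{i,m+1}\le\omega_i(z^m)/s_m. \tag{13}$$

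The first inequality is automatic if $O_{i,m}\le\Lambda$. Otherwise $w_{i,m}\ge\sqrt{\Lambda/O_{i,m}}$. By Hoeffding's inequality and a union bound over actions and sample sizes, it fails with probability at most $2KTe^{-2\Lambda}$.

For the second, condition on the history before a complete phase $m$. The number $X$ of observations of $i$ in that phase is binomial, with mean $\bar X\ge\theta_mN_i(z^m)$. Since $\mathbb Ee^{-X}\le e^{-\bar X/2}$, we have $\Lambda+X\ge\bar X/2$ except with probability $e^{-\Lambda}$. In that case
$$\Lambda+O_{i,m+1}\ge\max\{1,\bar X/2\}\ge\theta_m(1+N_i(z^m))/3 .$$
This gives the second inequality, because $16\sqrt6<40$. The good event therefore fails with probability at most $3KTe^{-\Lambda}=1/T$.

*2) Estimated gaps and margins.* Assume the good event. Fix a proper set $a$, drop it from the notation, and put
$$e_m=\max_{j\in\mathcal K_a}(4w_{j,m}-\delta_j)_+ .$$
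Then $|\hat\mu^m_j-\mu_j|\le(e_m+\delta_j)/4$ for all $j\in\mathcal K_a$. We claim that the gaps and margins under $\hat\mu^m$ satisfy
$$\Delta_j\le2\hat\Delta_j+e_m,\qquad\hat\delta_j\le2\delta_j+e_m. \tag{14}$$

Let $*$ be a best action, so that $\delta_*\le\delta_j$ for every $j$. For $j\ne*$ we have $\hat\Delta_j\ge\hat\mu^m_*-\hat\mu^m_j\ge\Delta_j-(e_m+\Delta_j)/2$, which is the first claim.

For the second, every estimate in the set is at most $\mu_*+(e_m+\delta_j)/4$. Both $j$ and a best action of $\mathcal K_a\setminus\{j\}$ have gap and margin at most $\delta_j$. Their estimates are thus at least $\mu_*-\delta_j-(e_m+\delta_j)/4$. Hence $\hat\delta_j\le\delta_j+(e_m+\delta_j)/2$.

*3) Regret analysis.* Define
$$\psi_m=\frac{L_a(s_m\hat\mu^m,z^m)}{s_mn_a}=\sum_j\hat\Delta_j\frac{z^m_{j,a}}{n_a}+\max_j\Big(\frac{\omega_j(z^m)}{s_m}-\hat\delta_j\Big)_+ .$$
By (14), the sampling rule of phase $m$ has mean gap at most $2\psi_m+e_m$ in set $a$. By (13) and (14), $16w_{j,m+1}\le\psi_m+2\delta_j+e_m$, and so
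$$e_{m+1}\le(\psi_m+e_m)/4 .$$
As $e_0<6$, summing gives $\sum_m2^me_m\le12+\sum_m2^m\psi_m$.

Now $p_a2^m\psi_m=40\sqrt{\Lambda\theta_m}\,L_a(s_m\hat\mu^m,z^m)$, and the bad event contributes at most $n_a/T$ to the regret. Therefore
$$R_a\le120\sqrt\Lambda\sum_m\sqrt{\theta_m}\ \mathbb E\,L_a(s_m\hat\mu^m,z^m)+\frac{13n_a}T .$$
Every load vector in this sum has norm at most $V$. Also $\sum_m\sqrt{\theta_m}<3.42$, and $\|\mathbf n\|/T\le\sqrt2\,V$ by (3). Monotonicity and convexity of the norm give $\|\mathbf R\|\le430\sqrt\Lambda\,V$.

### B. Lower bound

Fix a policy, and let $\mu$ attain the maximum in (2). Gaps and margins below refer to $\mu$. Let $\ell\ge2$ be the least integer with $2^\ell\ge128(\ell+1)K\sqrt{1+T}$, so that $\ell=O(\Lambda)$. Put
$$\lambda=1+\frac1\ell,\qquad\eta=\frac1{24\ell},\qquad c=\frac{\eta^{3/2}}{30}.$$

*1) The prior.* For $w\in[0,c]^K$, let
$$\xi_i=\sigma_iw_i\lambda^{\gamma_i},\qquad\xi_i'=\sigma_iw_i\lambda^{\min\{\gamma_i,\ell\}} .$$
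Here the $\sigma_i$ are uniform signs, $\mathbb P(\gamma_i=g)=2^{-g-1}$ for $g=0,1,\dots$, and all these variables are independent. The geometric tail ensures that
$$\mathbb Ef(\lambda\xi_i)\le2\,\mathbb Ef(\xi_i)\quad\text{for every }f\ge0. \tag{15}$$
Give action $i$ Bernoulli rewards with mean $\frac12+c\mu_i+\xi'_i$. Since $|\xi_i'|\le3w_i$, these means lie in $[1/4,3/4]$.

Let $z(w)$ be the array of expected play counts of the policy under this prior. It is a plan, and it is a polynomial function of $w$. By Brouwer's theorem we can fix $w$ so that, with $z=z(w)$,
$$w_i=c\,\omega_i(z)\quad\text{for all }i .$$

*2) Exposed actions.* Let $k_i=\lfloor2(1+N_i(z))/\eta\rfloor$. Consider the laws of $k_i$ independent Bernoulli samples at the two means $\frac12+c\mu_i\pm3w_i$. Their divergence per sample is at most $(6w_i)^2\cdot\frac{16}3=192w_i^2$. By Pinsker's inequality, their total variation distance $\epsilon_i$ satisfies
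$$\epsilon_i\le\sqrt{96k_iw_i^2}\le\eta/2 .$$

The likelihood of a sample is unimodal in the mean. The pointwise minimum of these two laws, which has mass $1-\epsilon_i$, therefore lies below the law at every intermediate mean. So we may generate the first $k_i$ observations of $i$ as follows. Toss an independent coin that *fails* with probability $\epsilon_i$. If it does not fail, use a sample from the normalized minimum, drawn independently of $\xi$. If it fails, use the residual law given $\xi_i$.

Call $i$ *exposed* if its coin fails or it is observed more than $k_i$ times. Let $Q$ be the set of exposed actions. The expected number of observations of $i$ is $N_i(z)$, so Markov's inequality gives $\mathbb P(i\in Q)\le\eta$. We also have the following property.

**(H)** *For any set $J$ of actions and any event $E$ determined by the history and the policy's random seed, the event $E\cap\{Q\cap J=\emptyset\}$ is independent of $(\xi_i)_{i\in J}$.*

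To see this, run the policy using the samples from the normalized minimum for all $i\in J$. Abort if one of their coins fails or one of these samples is exhausted and another observation is requested. This run does not use $(\xi_i)_{i\in J}$. It finishes exactly when $Q\cap J=\emptyset$, and in that case it agrees with the true run.

*3) The regret of one round.* Fix a proper set $a$ and a round $t$. Let $I$ be the action the policy would choose in round $t$ if $\mathcal K_a$ were active. Let $*$ be a best action of $\mathcal K_a$ under $\mu$, and define
$$M=\max_{k\in\mathcal K_a\setminus\{*\}}(\xi_k-c\Delta_k),\qquad U=\mathbb E(M-\xi_*)_+,\qquad D=c\,\mathbb E\Delta_I .$$
Measured with the untruncated perturbations $\xi$, the expected regret of $I$ is $\varrho=U+D-\mathbb E\xi_I$. We will show that
$$\lambda\,\mathbb E\xi_I-D\le(1+12\eta)\,U. \tag{16}$$

Put $\zeta_k=\lambda\xi_k\mathbf 1\{k\in Q\}$ and $M'=\max_{k\ne*}(\zeta_k-c\Delta_k)$. Property (H) with $J=\{k\}$ gives $\mathbb E[\xi_k\mathbf 1\{I=k,\ k\notin Q\}]=0$, so $\lambda\mathbb E\xi_I=\mathbb E\zeta_I$. It also gives $\mathbb E\zeta_*=0$. Hence
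$$\lambda\,\mathbb E\xi_I-D=\mathbb E[\zeta_I-c\Delta_I-\zeta_*]\le\mathbb EM'_++\mathbb E\big[\mathbf 1\{*\in Q\}(M'-\lambda\xi_*)_+\big]. \tag{17}$$
For real $h$, let $\tau(h)=\sum_{k\ne*}\mathbb P(\xi_k-c\Delta_k>h)$. By independence,
$$\mathbb P(M>h)\ge1-e^{-\tau(h)}\ge\frac{\tau(h)}{1+\tau(h)} .$$

Consider the first term of (17). For $h>0$, the event $M'>h$ requires an exposed $k$ with $\lambda\xi_k-c\Delta_k>h$. By (H), (15) and a union bound,
$$\mathbb P(M'>h)\le\min\{1,2\eta\tau(h)\}\le(1+2\eta)\,\mathbb P(M>h).$$
Integrating over $h>0$ gives $\mathbb EM'_+\le(1+2\eta)\mathbb EM_+$. Jensen's inequality in $\xi_*$ gives $\mathbb EM_+\le U$.

For the second term, we claim that for every real $h$,
$$\mathbb P(*\in Q,\ M'>h\mid\xi_*)\le5\eta\,\mathbb P(M>h). \tag{18}$$
The left side is at most $\eta$ by (H). If $h<-c\Delta_k$ for some $k\ne*$, then $\mathbb P(M>h)\ge1/2$ and (18) holds.

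Otherwise, $M'>h$ again requires an exposed $k$ with $\lambda\xi_k-c\Delta_k>h$. The event $Q\cap\{k,*\}\ne\emptyset$ has probability at most $2\eta$ and is independent of $(\xi_k,\xi_*)$ by (H). Using (15), the left side of (18) is at most
$$\eta\min\{1,4\tau(h)\}\le\frac{5\eta\,\tau(h)}{1+\tau(h)},$$
which proves the claim.

Integrate (18) over $h>\lambda\xi_*$, average over $\xi_*$, and apply (15). The second term of (17) is then at most $5\eta\,\mathbb E(M-\lambda\xi_*)_+\le10\eta U$. This proves (16).

By (16) and the choice of $\lambda$ and $\eta$, we have $\lambda\varrho\ge(D+U/2)/\ell$. For each $k\ne*$, with probability $1/4$ both $\xi_k\ge w_k$ and $\xi_*\le-w_*$. Thus
$$U\ge\tfrac14\max_{k\ne*}(w_k+w_*-c\Delta_k)_+\ge\tfrac c4\max_{j\in\mathcal K_a}(\omega_j(z)-\delta_j)_+ ,$$
where the case $j=*$ is covered by taking $k$ to be the runner-up. We conclude that
$$\varrho\ge\frac{c}{8(\ell+1)}\Big[\mathbb E\Delta_I+\max_{j\in\mathcal K_a}(\omega_j(z)-\delta_j)_+\Big]. \tag{19}$$

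*4) Summing over rounds.* Replacing $\xi$ by $\xi'$ changes the expected regret of $I$ by at most
$$2\sum_i\mathbb E|\xi_i-\xi'_i|\le2Kc\sum_{g>\ell}2^{-g-1}\lambda^g\le8Kc\,2^{-\ell}\le\frac{c}{16(\ell+1)\sqrt{1+T}} .$$
The activation set of round $t$ is independent of the past, the seed and $\xi$. Multiplying (19) by $p_a$ and summing over $t$ therefore shows that the regret vector $\bar{\mathbf R}$, averaged over the prior, satisfies
$$\bar{\mathbf R}+\frac{c}{16(\ell+1)}\cdot\frac{\mathbf n}{\sqrt{1+T}}\ \ge\ \frac c{8(\ell+1)}\,\mathbf L(\mu,z)$$
in every coordinate. We have $\|\mathbf L(\mu,z)\|\ge V$ by the choice of $\mu$. Taking norms and using (3) gives $\|\bar{\mathbf R}\|\ge cV/(16(\ell+1))$. By convexity, some instance in the support of the prior has a regret vector of at least this norm. Since $16(\ell+1)/c=O(\Lambda^{5/2})$, the proof is complete. ∎

## Appendix D: Supplementary Material

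We use the Motzkin–Straus inequality [15]: for nonnegative vertex weights on an undirected simple graph with independence number at most $\alpha$,
$$\sum_iv_i^2+2\sum_{\text{edges }\{i,k\}}v_iv_k\ge\frac1\alpha\Big(\sum_iv_i\Big)^2 .$$

**Lemma 3.** *For nonnegative weights $v$ and any set $J$ of actions,*
$$\sum_{j\in J,\ v_j>0}\frac{v_j}{\sqrt{v(\mathcal P_j)}}\le2\sqrt{2\alpha\,v(J)} .$$

*Proof.* Discard the actions of zero weight and order the rest of $J$ by increasing $v(\mathcal P_j)$. Let $S_j$ be the initial segment ending at $j$. Every action reveals itself, and every edge has at least one direction. The inequality above, applied to $S_j$, gives
$$v(S_j)\,v(\mathcal P_j)\ge\sum_{i\in S_j}v_i\,v(\mathcal P_i)\ge\frac{v(S_j)^2}{2\alpha}.$$
Hence $v(\mathcal P_j)\ge v(S_j)/(2\alpha)$. The lemma follows from $\sum_jv_j/\sqrt{v(S_j)}\le2\sqrt{v(J)}$. ∎
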